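# A Short Proof of Convergence for Optimal Discriminator GAN Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Mądry, Peebles and Schmidt proved that a GAN with an optimal discriminator learns a balanced mixture of two univariate Gaussians in polynomially many steps. Their argument is a descent analysis of the total variation distance, and much of it is spent controlling how the optimal discriminator changes between steps. We give a short, self-contained proof that needs no such control. If both generator means err in the same direction, one of them moves steadily toward its target. If they err in opposite directions, they continue to do so until they are close to the truth, and meanwhile the distance between them moves geometrically toward its correct value. The proof uses only one-variable calculus. It gives explicit constants, requires no added noise, and bounds the error of every sufficiently late iterate.

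## 1 Introduction

A generative adversarial network (GAN) trains a generator against a discriminator that tries to tell generated samples from real ones. Global convergence guarantees for this process are rare. An early one is due to Li et al. (2018), who introduced the *GMM-GAN*, a model for learning a mixture of two Gaussians. They found experimentally that training often fails when the discriminator takes gradient steps, and they proved that it succeeds when the discriminator always plays a best response.

Although the model has only two parameters, their proof is long. It shows that each step decreases a non-convex, non-smooth loss. This requires a lower bound on the gradient, an estimate of how quickly the gradient varies, and separate arguments against mode collapse and divergence. The second of these tracks the zeros of a moving difference of densities, using the conditioning of Hermite–Vandermonde matrices and Markov's inequality for polynomial coefficients.

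In this paper, we prove the same theorem by following the *means* instead of the loss. The proof rests on two one-step estimates, one for errors of equal sign and one for errors of opposite sign. Each concerns a single optimal discriminator, so we never compare the discriminators of two different generators. Divergence and mode collapse need no lemmas of their own, because the quantities that measure progress already control both.

## 2 The GMM-GAN and Its Dynamics

We recall the model of Li et al. (2018). Let $\varphi$ be the standard normal density, and let $\psi(x)=x\varphi(x)=-\varphi'(x)$.

**Generators.** For $\mu\in\mathbb R^2$, the generator $G_\mu$ has density $\frac12\varphi(x-\mu_1)+\frac12\varphi(x-\mu_2)$. The true distribution is $G_{\mu^*}$.

**Discriminators.** A discriminator is the indicator of a set $A=[\ell_1,r_1]\cup[\ell_2,r_2]$ with $\ell_1\le r_1\le \ell_2\le r_2$. As in the original analysis, endpoints may be infinite.

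**Loss function.** The payoff is $L(\mu,A)=G_{\mu^*}(A)+1-G_\mu(A)$. Its maximum over discriminators is $1+d_{\mathrm{TV}}(G_{\mu^*},G_\mu)$ (see Appendix A).

**Dynamics.** A step of the *optimal discriminator dynamics* with step size $\eta$ picks a discriminator $A$ maximizing $L(\mu,A)$ and moves to $\mu^+=\mu-\eta\nabla_\mu L(\mu,A)$. Writing $h=\eta/2$, this is

$$
\mu_i^+=\mu_i+h\,v(\mu_i)\quad(i=1,2),\qquad\text{where}\quad v(y)=\int_A\psi(x-y)\,dx. \tag{1}
$$

A *run* is any sequence $\mu^{(0)},\mu^{(1)},\dots$ produced by such steps. Ties between discriminators may be broken arbitrarily, even at $\mu=\mu^*$, where every discriminator is optimal.

## 3 Convergence with an Optimal Discriminator

Our result is the following.

**Theorem 3.1.** *Let $C>0$ and $\kappa=\varphi(4C+6)$. Let $\mu^*,\mu^{(0)}\in[-C,C]^2$ have nonzero gaps $g^*=|\mu_2^*-\mu_1^*|$ and $g^{(0)}=|\mu^{(0)}_2-\mu^{(0)}_1|$. If $0<\eta\le\kappa^2$, then every run from $\mu^{(0)}$ satisfies*

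$$
d_{\mathrm{TV}}(G_{\mu^*},G_{\mu^{(T)}})<\frac{\eta}{\kappa^2}
\qquad\text{for all}\quad T\ge\frac{1+|\log(g^{(0)}/g^*)|}{\eta\,\kappa^3 g^*}.
$$

*In particular, if $0<\delta\le1$ and both gaps are at least $\delta$, then $d_{\mathrm{TV}}(G_{\mu^*},G_{\mu^{(T)}})\le\delta$ whenever*

$$
\eta=\kappa^2\delta\qquad\text{and}\qquad T\ge\frac{1+\log(2C/\delta)}{\kappa^5\delta^2}.
$$

Since $1/\kappa=O(e^{10C^2})$, both $1/\eta$ and the required number of steps are polynomial in $1/\delta$ and $e^{C^2}$. The second assertion is therefore the main theorem of Li et al. (2018), who write this dependence as $\mathrm{poly}(1/\delta,e^{-C^2})$. Their proof adds arbitrarily small noise to the iterates to avoid an exceptional null set. Ours applies to the exact dynamics, and Appendix C deduces the noisy version.

### 3.1 Analyzing the Motion of the Means

We now outline the proof. Label the means so that $\mu_1^*<\mu_2^*$ and $\mu_1<\mu_2$. The dynamics preserve this order (Fact B.1). Define the *error*, the *gap* and the *diameter* by

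$$
u=\mu-\mu^*,\qquad g=\mu_2-\mu_1,\qquad D=\max(\mu_2,\mu_2^*)-\min(\mu_1,\mu_1^*).
$$

A superscript $+$ or $(t)$ denotes the value after one step or at time $t$. We write $\|u\|=|u_1|+|u_2|$ and $R=2C+3$, so that $\kappa=\varphi(2R)$. Throughout, $\mu^*$ and $\eta$ are as in Theorem 3.1.

Call $\mu$ *nested* if $u_1u_2<0$, which says that one pair of means lies strictly inside the other. Call any other $\mu\ne\mu^*$ *shifted*. Finally, call $\mu$ *close* if $\|u\|\le 2h/\kappa$.

The first lemma shows that a run cannot stay shifted to one side for long. By symmetry, it suffices to consider shifts to the right.

**Lemma 3.2 (Shifted means).** *If $u_1,u_2\ge0$, $u\neq0$ and $D\le R-1$, then $\mu_2^+\le\mu_2-h\kappa$.*

The second lemma is the heart of the proof. In a nested position the gap moves geometrically in the correct direction, and the run cannot leave that position before it is close.

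**Lemma 3.3 (Nested means).** *Suppose that $\mu$ is nested and $D\le R-1$. Let $\sigma=\operatorname{sgn}u_2=\operatorname{sgn}(g-g^*)$. Then:*

*(a) $\sigma(g-g^+)\ge \frac14h\kappa g^*g$.*

*(b) If $\mu$ is not close, then $u_i^+$ has the same sign as $u_i$ for $i=1,2$.*

Iterating the first lemma and then the second brings the run close to the truth. The error along the way is at most a fixed multiple of the initial error.

**Lemma 3.4 (Reaching a close point).** *Consider a run from any point with $g^{(0)}>0$ and $D^{(0)}\le R-2$. Let $E=\|u^{(0)}\|$ and $\Lambda=|\log(g^{(0)}/g^*)|$. There is a time $\tau\ge0$ such that $\mu^{(\tau)}$ is close,*

$$
h\tau\le\frac{34E+8\Lambda}{\kappa^2g^*},\qquad\text{and}\qquad \|u^{(t)}\|\le \frac{3E}{\kappa}\ \text{ for all }t\le\tau .
$$

To prove the theorem, we apply Lemma 3.4 at the start of the run and again after each close iterate. Appendix B contains the proofs.

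## 4 Related Work

The closest work is Li et al. (2018), which contains the only earlier proof of this theorem known to us. Besides the model and the statement, several of our ingredients come from that paper. Its authors bound the number of zeros of the density difference and split into cases by the order of the four means. Lemma 3.2 is essentially the first case of their gradient bound, and in ruling out mode collapse they observe that generator means lying between the true means repel each other. What we add is the persistence of nested positions and the geometric rate for the gap. These make their descent, smoothness, mode collapse and divergence lemmas unnecessary. We do not use any of their results as a black box.

Jin et al. (2019) analyze gradient descent against a best-responding opponent in general minimax problems, using the Moreau envelope. Sanjabi et al. (2018) study GANs based on regularized optimal transport. Both obtain approximately stationary points, whereas Theorem 3.1 gives global near-optimality of all late iterates. Farnia et al. (2020) design a different adversarial game for Gaussian mixtures, with recovery guarantees for two symmetric, well-separated components.

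Following the iterates directly in parameter space is familiar from the analyses of EM for two Gaussians by Xu et al. (2016) and Daskalakis et al. (2016). A recent preprint (arXiv:2612.34252) uses sign changes of the density difference to study EM for univariate mixtures. These works concern the likelihood and a different update rule.

## 5 Conclusions

The optimal discriminator dynamics of the GMM-GAN approach the truth in at most two phases: a shifted phase, in which the outermost generator mean moves toward its target, and a nested phase, in which the gap corrects itself. This description suffices for the full convergence theorem. It also shows that the eventual error is at most linear in the step size, and that a nearly collapsed initialization costs only a logarithmic factor in time.

## References

- C. Daskalakis, C. Tzamos, and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. arXiv:1609.00368, 2016.
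- F. Farnia, W. Wang, S. Das, and A. Jadbabaie. GAT-GMM: Generative adversarial training for Gaussian mixture models. arXiv:2006.10293, 2020.
- C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? arXiv:1902.00618, 2019.
- J. Li, A. Mądry, J. Peebles, and L. Schmidt. On the limitations of first-order approximation in GAN dynamics. *ICML*, PMLR 80:3005–3013, 2018. arXiv:1706.09884.
- G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*, Part Five. Springer, 1976.
- M. Sanjabi, J. Ba, M. Razaviyayn, and J. D. Lee. On the convergence and robustness of training GANs with regularized optimal transport. arXiv:1802.08249, 2018.
- J. Xu, D. Hsu, and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. arXiv:1608.07630, 2016.
- *Global convergence of EM for univariate Gaussian mixtures with free weights.* arXiv:2612.34252, 2026.

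## A Omitted Details from Section 2

Twice the true density minus twice the generator density is

$$
F=F_1+F_2,\qquad F_i(x)=\varphi(x-\mu_i^*)-\varphi(x-\mu_i).
$$

**Fact A.1.** *If $G_\mu\ne G_{\mu^*}$, then $F$ has at most three zeros, and the optimal discriminators are those that agree with $\{F>0\}$ up to a null set.*

*Proof.* A nonzero linear combination of $k$ real exponentials $e^{cx}$ has at most $k-1$ real zeros. This is classical (Pólya and Szegő, 1976): divide by one exponential, differentiate, and use Rolle's theorem and induction. Apply this to $F/\varphi$, with $k\le4$.

The closure of $\{F>0\}$ is thus a union of at most two intervals, so it is a discriminator. Finally, a measurable set $A$ maximizes $L(\mu,A)=1+\frac12\int_AF$ exactly when it agrees with $\{F>0\}$ up to a null set. ∎

## B Omitted Proofs from Section 3.1

### B.1 Setup and Basic Facts

The function $\psi$ is odd, satisfies $|\psi|\le1$, and is positive and strictly decreasing on $[1,\infty)$. Hence $136R\kappa=68\,\psi(2R)\le68\,\psi(6)<1$. In particular, $\kappa g^*\le1$ and $h\le\kappa/3\le1/3$.

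Let $p_i=(\mu_i+\mu_i^*)/2$, so that $p_1<p_2$. Comparing the distances from $x$ to $\mu_i$ and to $\mu_i^*$ gives

$$
\operatorname{sgn}F_i(x)=\operatorname{sgn}\big(u_i\,(p_i-x)\big). \tag{2}
$$

By *reflection* we mean negating the real line and exchanging the indices $1$ and $2$. It takes runs to runs, sends $(u_1,u_2)$ to $(-u_2,-u_1)$, and preserves $g$, $g^*$ and $D$.

**Fact B.1.** *Every step from a point with $g>0$ satisfies $\|\mu^+-\mu\|\le h$, $g^+>0$ and $|\log(g^+/g)|\le2h$. Moreover, $d_{\mathrm{TV}}(G_{\mu^*},G_\mu)\le\|u\|/5$.*

*Proof.* For any measurable $A$, the function $v$ in (1) satisfies $|v|\le\int_0^\infty\psi=\varphi(0)<2/5$. This bounds the step length. Since $\partial G_\mu(A)/\partial\mu_i=v(\mu_i)/2$, it also gives the total variation bound.

Next, $v'(y)=\int_A(x-y)^2\varphi(x-y)\,dx-\int_A\varphi(x-y)\,dx$ is a difference of two numbers in $[0,1]$. Thus $|g^+-g|=h|v(\mu_2)-v(\mu_1)|\le hg$. The claims about $g^+$ follow because $h\le1/2$. ∎

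### B.2 Proof of Theorem 3.1 Given the Lemmas

At the initial point, $D^{(0)}\le2C\le R-2$ and $E\le4C\le2R$. By Lemma 3.4, the run is close at some time $\tau$ with

$$
\eta\tau\le\frac{136R+16\Lambda}{\kappa^2g^*}\le\frac{1+\Lambda}{\kappa^3g^*}.
$$

The successor of any close iterate has $\|u\|\le 2h/\kappa+h\le3h/\kappa\le1$. Its gap is positive, and its diameter is at most $g^*+\|u\|\le R-2$. We can therefore apply Lemma 3.4 from this successor. The run becomes close again after finitely many steps, and until then $\|u\|\le9h/\kappa^2$.

By induction, $\|u^{(T)}\|\le9h/\kappa^2$ for all $T\ge\tau$. Fact B.1 now gives $d_{\mathrm{TV}}(G_{\mu^*},G_{\mu^{(T)}})\le0.9\,\eta/\kappa^2$.

For the second assertion, both gaps lie in $[\delta,2C]$, so $\Lambda\le\log(2C/\delta)$. ∎

### B.3 Proof of Lemma 3.2

By (2), $F>0$ to the left of $p_1$ and $F<0$ to the right of $p_2$. Also $p_2\le\mu_2$. So, up to null sets, $(-\infty,p_1]\subseteq A\subseteq(-\infty,\mu_2]$. Since $\psi(x-\mu_2)\le0$ for $x\le\mu_2$,

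$$
v(\mu_2)\le\int_{-\infty}^{p_1}\psi(x-\mu_2)\,dx=-\varphi(\mu_2-p_1)\le-\varphi(D)\le-\kappa. \qquad\blacksquare
$$

### B.4 Proof of Lemma 3.3

By reflection, assume $|u_1|\le|u_2|$. Let $I_i$ be the closed interval between $\mu_i$ and $\mu_i^*$. It has length $|u_i|$ and midpoint $p_i$. Because $\mu$ is nested, $I_1$ lies strictly to the left of $I_2$. The fundamental theorem of calculus gives

$$
\sigma F(x)=\int_{I_1}\psi(x-y)\,dy-\int_{I_2}\psi(x-y)\,dy. \tag{3}
$$

**The discriminator.** By (2), $\sigma F>0$ on $[p_1,p_2]$. Near $\pm\infty$ the Gaussians of the outer pair dominate, so there $\sigma F<0$. As $F$ has at most three zeros, it changes sign exactly twice, at points $\ell<p_1$ and $r>p_2$. Up to a null set, $A$ is $[\ell,r]$ if $\sigma=1$, and the complement of $[\ell,r]$ if $\sigma=-1$. Since $\int_{\mathbb R}\psi=0$, in both cases

$$
\sigma v(y)=\varphi(\ell-y)-\varphi(r-y). \tag{4}
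$$

Evaluate (3) at $x=\max I_2+1$. All arguments of $\psi$ then lie in $[1,\infty)$, where $\psi$ is positive and decreasing. The interval $I_1$ is farther from $x$ than $I_2$ and is no longer, so $\sigma F(x)<0$. Hence $r<x$, and therefore

$$
0<r-\mu_1\le D+1\le R. \tag{5}
$$

**Part (a).** Let $m=(\mu_1+\mu_2)/2$. Since $\mu_1^*<\mu_2$, we have $\ell<p_1<m$, and so $\varphi(\ell-\mu_1)\ge\varphi(\ell-\mu_2)$.

We also have $u_1\le g^*/2$. Indeed, $u_1<0$ if $\sigma=1$, while $2u_1\le\|u\|=g^*-g$ if $\sigma=-1$. Hence

$$
r-m>p_2-m=\frac{g^*-u_1}{2}\ge \frac{g^*}{4}.
$$

Using (4) and then (5),

$$
\begin{aligned}
\sigma(g-g^+)/h&=\sigma v(\mu_1)-\sigma v(\mu_2)\\
&\ge\varphi(r-\mu_2)-\varphi(r-\mu_1)\\
&=\varphi(r-\mu_1)\big(e^{g(r-m)}-1\big)\ \ge\ \kappa\,g\,g^*/4 .
\end{aligned}
$$

**Part (b).** A step changes each $u_i$ by at most $h$. Since $\mu$ is not close, $|u_2|>h/\kappa>h$, so $u_2$ keeps its sign. So does $u_1$ if $|u_1|>h$.

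It remains to treat the case $|u_1|\le h<\kappa|u_2|$. Evaluate (3) at $x=\mu_1-R$. For $y\in I_2$ we have $y-x\in[R,2R]$, so $-\psi(x-y)=\psi(y-x)\ge\kappa$. Thus

$$
\sigma F(x)\ge-|u_1|+\kappa|u_2|>0,
$$

which gives $\ell<\mu_1-R$. By (5), $\mu_1$ is therefore nearer to $r$ than to $\ell$, and (4) yields $\sigma v(\mu_1)<0$. Consequently $\sigma u_1^+=\sigma u_1+h\sigma v(\mu_1)<\sigma u_1<0$. ∎

### B.5 Proof of Lemma 3.4

If $\mu^{(0)}$ is close, take $\tau=0$. Otherwise $E>h$, and we follow the run through two phases.

**Phase 1: shifted.** If $\mu^{(0)}$ is nested, put $n=0$. If not, we may assume by reflection that $u^{(0)}$ lies in $Q=[0,\infty)^2\setminus\{0\}$. Let $n$ be the first time with $u^{(n)}\notin Q$.

While $u\in Q$, we have $D=\mu_2-\mu_1^*$. By induction and Lemma 3.2, $D$ stays at most $R-2$ before time $n$, and $u_2$ falls by at least $h\kappa$ per step. Thus $n$ is finite and $(n-1)h\kappa\le E$, so $nh\le2E/\kappa$.

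In either case, Fact B.1 gives

$$
\|u^{(t)}\|\le\frac{3E}{\kappa}\quad(t\le n),\qquad D^{(n)}\le R-1,\qquad \Big|\log\frac{g^{(n)}}{g^*}\Big|\le\Lambda+\frac{4E}{\kappa}. \tag{6}
$$

If $\mu^{(n)}$ is not nested, then $u^{(n)}\le0\le u^{(n-1)}$ coordinatewise, so $\|u^{(n)}\|\le h$. Hence $\mu^{(n)}$ is nested or close.

**Phase 2: nested.** Let $\tau\ge n$ be the first time from $n$ on at which the run is close, allowing $\tau=\infty$ for now. At a nested point,

$$
\|u\|=|g-g^*|\qquad\text{and}\qquad D=\max(g,g^*).
$$

Consider a step from a nested point that is not close and has $D\le R-1$. By Lemma 3.3(b), the next point is nested, with its gap on the same side of $g^*$. By Lemma 3.3(a), the gap has moved toward $g^*$, so neither $\|u\|$ nor $D$ increases. By induction, this applies to every step between times $n$ and $\tau$. Together with (6), it proves the bound on $\|u^{(t)}\|$.

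Let $\lambda=h\kappa g^*/4\le1$. Each of these steps multiplies $g$ by at most $1-\lambda$ if $g>g^*$, and by at least $1+\lambda$ if $g<g^*$. Either way, the nonnegative quantity $|\log(g/g^*)|$ falls by at least $\lambda/2$. So $\tau$ is finite, and by (6),

$$
h\tau\le\frac{2E}{\kappa}+\frac{8}{\kappa g^*}\Big(\Lambda+\frac{4E}{\kappa}\Big)\le\frac{34E+8\Lambda}{\kappa^2g^*}. \qquad\blacksquare
$$

## C Dynamics with Small Noise

This appendix is not needed for Theorem 3.1. Fix $\mu^*$, $\mu^{(0)}$, $\eta$ and $T$ as in that theorem. We claim that there is a $\xi>0$ such that the bound $d_{\mathrm{TV}}<\eta/\kappa^2$ at time $T$ survives arbitrary perturbations of size at most $\xi$ in each step.

Suppose not, and take a sequence of violating trajectories with $\xi\to0$. Their iterates up to time $T$ are bounded, and their discriminator endpoints lie in the compact space $[-\infty,\infty]$. Pass to a subsequence along which all of these converge. Both $L$ and $\nabla_\mu L$ are jointly continuous in the means and the endpoints. The limiting discriminators are therefore optimal, and the limit is an exact run with $d_{\mathrm{TV}}\ge\eta/\kappa^2$ at time $T$. This contradicts Theorem 3.1.

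In particular, under Gaussian noise the bound holds with probability tending to $1$ as the variance tends to $0$.
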